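\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\O}{{\mathcal O}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Lipschitz learning with noisy self-tuning weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Lipschitz learning on random geometric graphs when the density estimator in the self-tuning weights is too noisy to converge uniformly. Previous work suggested that weights built from $k$-nearest neighbor distances should behave like weights built from the density itself. We show that for fixed $k$ this fails in two ways. Below a sharp bandwidth threshold, the learned functions converge to the solution of an $\infty$-Laplace equation whose drift is too large by the factor $(k+1)/k$. Above the threshold they collapse to a random constant, and at the threshold we identify a random intermediate limit. An undersmoothed kernel estimator has the opposite effect on the drift, which is weakened and can vanish even though the estimator is pointwise consistent. In each case the limit is governed by the local maxima of the estimator, and the proofs rest on first-passage percolation among the vertices where these maxima occur.
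\end{abstract}

\maketitle

\section{Introduction}

In graph-based semi-supervised learning, a handful of labels must be propagated to a large unlabeled data set along the edges of a similarity graph. When the labels are very few, propagation by the graph Laplacian produces a nearly constant function with a spike at each label \cite{NSZ}. \emph{Lipschitz learning} \cite{KRSS} is one of the standard remedies. Given vertices $\X$, weights $w(x,y)\geq 0$ and labels $g:\O\to\R$ on a set $\O\subset\X$, it extends $g$ by solving the graph $\infty$-Laplace equation
\begin{equation}\label{eq:graph}
Lu(x):=\max_{y\in\X}w(x,y)(u(y)-u(x))+\min_{y\in\X}w(x,y)(u(y)-u(x))=0
\end{equation}
for $x\in\X\setminus\O$.

Calder \cite{Calder} proved that this method retains finitely many labels in the limit of infinite unlabeled data. He also showed how to make it sensitive to the data distribution. If $\sigma$ is a kernel of bandwidth $h$ and $\hat f$ is the normalized degree, which estimates a multiple $f$ of the density, then the \emph{self-tuning} weights $w(x,y)=\hat f(x)^\alpha\hat f(y)^\alpha\sigma(x,y)$ lead to the continuum equation
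\begin{equation}\label{eq:calder}
\Delta_\infty u+2\alpha\nabla\log f\cdot\nabla u=0,
\end{equation}
where $\Delta_\infty u=|\nabla u|^{-2}\nabla u\cdot\nabla^2u\,\nabla u$. His theorem requires $\hat f=f+o(h)$ at every vertex. The estimators used in practice are far cruder; the self-tuning method of \cite{ZP}, for instance, uses the distance to the seventh nearest neighbor. Calder proposes replacing $\hat f(x)$ by the reciprocal of the distance from $x$ to its $k^{\rm th}$ nearest neighbor, uses these weights in his MNIST experiments, and expects his theorem to carry over. He also suggests computing the degree with a bandwidth different from $h$. This leads to the question of what Lipschitz learning does with an estimator whose noise does not vanish uniformly.

The later theory does not answer this question. Roith and Bungert \cite{RB} and Bungert, Calder and Roith \cite{BCR1} reach all bandwidths above the connectivity scale, but without self-tuning, which is listed as a natural extension in \cite[Section 2.5]{BCR1}. In \cite{BCR2}, first-passage percolation is used to reach the connectivity scale itself for uniformly distributed data. Flores, Calder and Lerman \cite{FCL} treat the $\infty$-Laplacian on nearest neighbor graphs, and Cheng and Wu \cite{CW} treat the linear Laplacian with nearest neighbor self-tuning. In both of these works the number of neighbors grows fast enough for the nearest neighbor distances to concentrate at every vertex.

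In this paper we determine the limit for both of Calder's proposals. One might expect the noise to average out, since each vertex has many neighbors. However, \eqref{eq:graph} selects neighbors instead of averaging over them, and it selects those at which the density has been most overestimated. The $k^{\rm th}$ nearest neighbor of a point is unusually close when the point belongs to a tight cluster of $k+1$ samples. For data with density $\rho$, such clusters occur at a rate proportional to $\rho^{k+1}$, and we show that this changes the drift in \eqref{eq:calder} by the factor $(k+1)/k$. A labeled point, on the other hand, is typically not in a tight cluster. If the bandwidth is large, it costs more to leave a label than to cross the whole data set by way of the clusters, and the spikes that Lipschitz learning was meant to remove come back. We find the exact threshold, which is analogous to the upper bound on the bandwidth found by Slep\v cev and Thorpe \cite{ST} for the variational $p$-Laplacian. To our knowledge, neither effect has been observed before for Lipschitz learning.

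Our proofs use the idea, developed in \cite{BCR1,BCR2}, of deducing convergence of the learned functions from convergence of graph distances. The subadditivity and block arguments are of a kind that is classical in first-passage percolation \cite{Kesten,HN}; see \cite{HDH,GJS} for nonuniform densities, and \cite{KLLS,CDK} for other models with vertex-dependent passage times. The extreme value estimates are close to those for small subgraphs and maximum degrees in \cite[Chapters 3 and 6]{Penrose} and for weighted scan statistics in \cite{MM}. We prove the versions that we need.

\section{Main results}
\label{sec:main}

We follow the setting of \cite{Calder} and work on the flat torus $\T^d$ with $d\geq2$. The letters $C,c$ denote positive constants that may vary, and \emph{w.h.p.}~means with probability tending to one. Let $X_n$ consist of $n$ \emph{i.i.d.}~points with a positive density $\rho\in C^2(\T^d)$. Fix a finite set $\O\subset\T^d$ with at least two points and a function $g:\O\to\R$, and put $\X_n=X_n\cup\O$. Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous, with $\Phi\geq1$ on $[0,1]$ and $\Phi=0$ on $[2,\infty)$, and let
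\begin{equation}\label{eq:sigma}
\sigma_n(x,y)=\Phi\left(\frac{|x-y|}{h_n}\right).
\end{equation}
We always assume that the bandwidth is above the connectivity scale:
\begin{equation}\label{eq:h}
h_n\to0\quad\text{and}\quad\frac{N_n}{\log n}\to\infty,\quad\text{where }N_n:=nh_n^d.
\end{equation}
We fix $\alpha>0$ and write $a=\alpha/d$. For each choice of weights below, $u_n$ is the solution of \eqref{eq:graph} on $X_n$ with $u_n=g$ on $\O$. The graph is connected w.h.p., in which case $u_n$ exists and is unique \cite[Section 3]{Calder}.

We begin with nearest neighbor weights. Let $D_{n,k}(x)$ be the distance from $x$ to the $k^{\rm th}$ nearest point of $\X_n\setminus\{x\}$, and set
\begin{equation}\label{eq:knn}
w_n(x,y)=D_{n,k_n}(x)^{-\alpha}D_{n,k_n}(y)^{-\alpha}\sigma_n(x,y).
\end{equation}
We assume either that $k_n=k\geq1$ is fixed, or that $k_n\to\infty$ and $k_n/n\to0$. In the second case we write $k=\infty$ and $1/k=0$. Since $1/D_{n,k}$ estimates a multiple of $\rho^{1/d}$, equation \eqref{eq:calder} predicts the drift $\frac{2\alpha}{d}\nabla\log\rho$. The actual behavior depends on $k$ and on
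\begin{equation}\label{eq:Lambda}
\Lambda_n:=h_n\,(nh_n^d)^{\alpha/(dk_n)}.
\end{equation}

\begin{theorem}\label{thm:sub}
Let the weights be given by \eqref{eq:knn}, and suppose that $\Lambda_n\to0$. Then $\max_{\X_n}|u_n-u|\to0$ in probability, where $u$ is the unique viscosity solution of
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
\Delta_\infty u+\frac{2\alpha}{d}\Big(1+\frac1k\Big)\nabla\log\rho\cdot\nabla u&=0&&\text{in }\T^d\setminus\O\\
u&=g&&\text{on }\O.
\end{aligned}\right.
\end{equation}
\end{theorem}

To describe the other regimes, let $\kappa$ be positive and continuous on $\T^d$, and let $T_\kappa$ be the geodesic distance for the line element $\kappa(x)|dx|$. Given $\lambda:\O\to[0,\infty)$, attach to the torus at each $\ell\in\O$ a segment of length $\lambda(\ell)$. We call it a \emph{stem}, and denote its free end, or \emph{tip}, by $\hat\ell$; thus $\hat\ell=\ell$ when $\lambda(\ell)=0$. The result is a compact length space. By \cite[Theorem 1.4]{PSSW} it carries a unique Lipschitz function $u_{\kappa,\lambda}$ that equals $g(\ell)$ at each $\hat\ell$ and is \emph{absolutely minimal}, meaning that $\Lip_Wu_{\kappa,\lambda}=\Lip_{\partial W}u_{\kappa,\lambda}$ for every open set $W$ containing no tip. For $k<\infty$, let $G_\ell$ and $E_\ell$ ($\ell\in\O$) be independent random variables with the Gamma$(k,1)$ and the standard exponential law, respectively, and set $\xi_\ell=G_\ell^aE_\ell^{a/k}$. For $k=\infty$, set $\xi_\ell=1$. Define
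\begin{equation}\label{eq:kz}
\kappa=\rho^{-2a(1+1/k)}\quad\text{and}\quad\zeta(\ell)=\rho(\ell)^{-a(2+1/k)}\xi_\ell.
\end{equation}
We say that $u_n$ \emph{converges in law} to a random function $u$ if the samples $X_n$ can be coupled with $u$ so that $\max_{X_n}|u_n-u|\to0$ in probability.

\begin{theorem}\label{thm:super}
Let the weights be given by \eqref{eq:knn}.
\begin{enumerate}
\item[(i)] If $\Lambda_n\to\Lambda\in(0,\infty)$, then $u_n$ converges in law to $u_{\kappa,\lambda}$ with $\lambda=A_0\Lambda\zeta$, where $A_0>0$ depends only on $d,k,\alpha$ and $\Phi$.
\item[(ii)] If $\Lambda_n\to\infty$, then $u_n$ converges in law to the constant $t$ that minimizes
\begin{equation}\label{eq:const}
\max_{\ell\in\O}\frac{|t-g(\ell)|}{\zeta(\ell)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose $g$ is not constant. Then the labels are attained continuously in the limit if and only if $\Lambda_n\to0$. Indeed, $u_{\kappa,\lambda}$ has constant nonzero slope along a shortest path between the two tips with the largest difference quotient, so in case (i) it differs from $g$ at the corresponding points of $\O$. For fixed $k$ the condition is
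\[h_n\ll n^{-\frac{\alpha}{d(k+\alpha)}}.\]
When $\alpha\geq2k$, this excludes every bandwidth satisfying the hypothesis $nh_n^{3d/2}\gg\log n$ of \cite{Calder}. On the other hand, if $h_n\leq n^{-c}$ and $k_n\to\infty$, however slowly, then $\Lambda_n\to0$ and the predicted equation is correct.
\end{remark}

\begin{remark}
The factor $1+1/k$ changes the solution and not only the equation. For two labels $\ell,\ell'$ with different values, the local Lipschitz constants of $u_{\kappa,0}$ at $\ell$ and $\ell'$ are in the ratio $\kappa(\ell)/\kappa(\ell')$. Hence the solution of \eqref{eq:pde} determines the coefficient of the drift whenever $\rho(\ell)\neq\rho(\ell')$.
\end{remark}

The graph itself is often built from nearest neighbors as well. Every vertex then chooses among roughly the same number of candidates, whatever the local density. This cancels the extra drift, but it does not prevent the collapse.

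\begin{theorem}\label{thm:Kgraph}
Let $\log n\ll K_n\ll n$, put $h_n=(K_n/n)^{1/d}$, and replace \eqref{eq:sigma} by
\[\sigma_n(x,y)=\frac12\Phi\left(\frac{|x-y|}{D_{n,K_n}(x)}\right)+\frac12\Phi\left(\frac{|x-y|}{D_{n,K_n}(y)}\right).\]
Then Theorem \ref{thm:sub} holds with the drift $\frac{2\alpha-1}{d}\nabla\log\rho$, and Theorem \ref{thm:super} holds with $\kappa=\rho^{(1-2\alpha)/d}$, with $\zeta(\ell)=\rho(\ell)^{-2a}\xi_\ell$, and with some constant $A_0>0$. In particular, for fixed $k$ the threshold is $K_n\asymp n^{k/(k+\alpha)}$.
\end{theorem}

The term $-\frac1d\nabla\log\rho$ comes from the varying bandwidth and is present without self-tuning; compare \cite{FCL}.

We now turn to degrees computed with their own bandwidth $\eps_n$. With $\sigma_n$ as in \eqref{eq:sigma}, let
\begin{equation}\label{eq:deg}
w_n(x,y)=d_n(x)^\alpha d_n(y)^\alpha\sigma_n(x,y),\qquad d_n(x)=\frac1{n\eps_n^d}\sum_{y\in\X_n}\Phi\left(\frac{|x-y|}{\eps_n}\right).
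\end{equation}
Put $f_\infty\equiv1$, and for $0\leq\theta<\infty$ put
\begin{equation}\label{eq:ftheta}
f_\theta(x)=\inf_{t>0}\frac{\theta+\rho(x)\Psi(t)}{t},\qquad\Psi(t)=\int_{\R^d}\big(e^{t\Phi(|y|)}-1\big)\,dy.
\end{equation}

\begin{theorem}\label{thm:deg}
Let the weights be given by \eqref{eq:deg}. Suppose that $\eps_n\to0$, $n\eps_n^d\to\infty$, $h_n(\log n)^\alpha\to0$, and
\[\frac{\log(nh_n^d)}{n\eps_n^d}\longrightarrow\theta\in[0,\infty].\]
Then $\max_{\X_n}|u_n-u|\to0$ in probability, where $u$ is the unique viscosity solution of $\Delta_\infty u+2\alpha\nabla\log f_\theta\cdot\nabla u=0$ in $\T^d\setminus\O$ with $u=g$ on $\O$.
\end{theorem}

\begin{remark}
Since $f_0$ is a multiple of $\rho$, the choice $\eps_n=h_n$ extends Calder's limit, for \emph{i.i.d.}~data and $\alpha>0$, to all small bandwidths satisfying \eqref{eq:h}. For $0<\theta<\infty$, the minimizer in \eqref{eq:ftheta} solves $\rho\,(t\Psi'(t)-\Psi(t))=\theta$. So $f_\theta$ is a smooth function of $\rho$, and
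\[\nabla\log f_\theta=\frac{\rho\Psi(t)}{\theta+\rho\Psi(t)}\nabla\log\rho,\]
which is a weaker drift. For $\theta=\infty$ the limit ignores the data distribution for every $\alpha>0$, although $d_n(x)\to f_0(x)$ in probability at each fixed $x$.
\end{remark}

\subsection{Outline}

Section \ref{sec:comp} is deterministic, and reduces the problem to graph distances and the shortest edges at the labels. Section \ref{sec:cons} computes the limit of the graph distance from the extreme value law of a general local estimator. The theorems are proved in Section \ref{sec:proof}, using the extreme value laws obtained in Appendix \ref{app}. Section \ref{sec:conc} contains concluding comments.

\section{Comparison with distance functions}
\label{sec:comp}

Multiplying all weights by a constant does not change $u_n$. We may therefore write our weights as
\begin{equation}\label{eq:marks}
w_n(x,y)=\frac{\sigma_n(x,y)}{h_nm_n(x)m_n(y)},
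\end{equation}
where $m_n(x)>0$ is called the \emph{mark} of $x$. A small mark corresponds to a high estimate of the density. In this section the points and marks are deterministic, and $\sigma_n$ is any symmetric kernel with
\begin{equation}\label{eq:kernel}
\tfrac12\one_{|x-y|\leq h_n}\leq\sigma_n(x,y)\leq C_0\one_{|x-y|\leq C_0h_n}.
\end{equation}
We give the edge between $x\neq y$ the length $1/w_n(x,y)$, and let $T_n$ be the resulting graph distance. For $A\subset X_n$, let $\partial A$ be the set of vertices outside $A$ that have a neighbor in $A$. We first recall a comparison principle; see also \cite[Section 3]{BCR1}.

\begin{lemma}\label{lem:cone}
Assume the graph is connected. For nonempty $A\subset X_n$, $z\in\X_n\setminus A$ and $\beta\geq0$ we have
\begin{equation}\label{eq:cone}
\max_A\big(\pm u_n-\beta T_n(z,\cdot)\big)\leq\max_{\partial A}\big(\pm u_n-\beta T_n(z,\cdot)\big).
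\end{equation}
Moreover $\min g\leq u_n\leq\max g$, and for all $x,y\in\X_n$
\begin{equation}\label{eq:lip}
|u_n(x)-u_n(y)|\leq S_nT_n(x,y),\quad\text{where }S_n:=\max_{\ell\neq\ell'}\frac{|g(\ell)-g(\ell')|}{T_n(\ell,\ell')}.
\end{equation}
\end{lemma}
\begin{proof}
The maximum principle of \cite[Section 3]{Calder}, applied on $A\cup\partial A$, states that if $Lu\geq0\geq Lv$ in $A$, then $u-v$ attains its maximum over $A\cup\partial A$ on $\partial A$. For $v=\beta T_n(z,\cdot)$ and $x\neq z$, the maximum in \eqref{eq:graph} is at most $\beta$. The minimum equals $-\beta$, and is attained at the vertex preceding $x$ on a shortest path from $z$. This proves \eqref{eq:cone}, and $\beta=0$ gives the bounds on $u_n$. With $\beta=S_n$, $A=X_n$ and $z=y$ we get \eqref{eq:lip} for $y\in\O$. A second application with $A=X_n\setminus\{y\}$ gives it for all $y$.
\end{proof}

We call $x\in X_n$ a \emph{hub} if $m_n(x)\leq h_n^{-1/4}$, and write $H_n$ for the set of hubs. Other vertices may be very far from everything in the distance $T_n$, so we only ask for convergence of distances in the following sense:
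\begin{equation}\label{eq:conv}
\begin{gathered}
\text{every ball of radius $h_n$ contains a hub,}\\
T_n\geq T_\kappa-o(1)\text{ on }\X_n\times\X_n,\qquad T_n\leq T_\kappa+o(1)\text{ on }H_n\times H_n.
\end{gathered}
\end{equation}
Here and below the errors are uniform. For $\ell\in\O$, let $\lambda_n(\ell)$ be the length of the shortest edge at $\ell$.

\begin{proposition}\label{prop:det}
Suppose that $h_n\to0$ and that \eqref{eq:conv} holds for a positive continuous $\kappa$.
\begin{enumerate}
\item[(i)] If $\lambda_n\to\lambda\in[0,\infty)^\O$, then $\max_{X_n}|u_n-u_{\kappa,\lambda}|\to0$.
\item[(ii)] If $\lambda_n/\Lambda_n\to\zeta\in(0,\infty)^\O$ for some $\Lambda_n\to\infty$, then $u_n$ converges uniformly on $X_n$ to the unique minimizer of \eqref{eq:const}.
\end{enumerate}
\end{proposition}
\begin{proof}
1. The graph is connected by \eqref{eq:conv}. Splitting off the edges at the labels gives, for $x\in X_n$ and distinct $\ell,\ell'\in\O$,
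\begin{equation}\label{eq:labeldist}
\begin{aligned}
T_n(\ell,x)&\geq\lambda_n(\ell)+T_\kappa(\ell,x)-o(1),\\
T_n(\ell,\ell')&\geq\lambda_n(\ell)+T_\kappa(\ell,\ell')+\lambda_n(\ell')-o(1).
\end{aligned}
\end{equation}
Let $y$ be the other end of the shortest edge at $\ell$. Comparing with an edge from $\ell$ to a hub within distance $h_n$, we find $m_n(y)\leq2C_0h_n^{-1/4}$. So $y$ is within graph distance $Ch_n^{1/2}$ of a nearby hub. Hence the second inequality in \eqref{eq:labeldist} is an equality up to $o(1)$, and so is the first when $x\in H_n$. We also see that $S_n$ is bounded.

2. We claim that $u_n(x)-u_n(y)=o(1)$ whenever $x\in X_n$, $y\in H_n$ and $|x-y|\leq h_n$. By symmetry, assume $u_n(x)>u_n(y)$. The factor $m_n(x)$ cancels from \eqref{eq:graph}, so $x$ has a neighbor $z$ with
\[\frac{C_0}{m_n(z)}(u_n(z)-u_n(x))\geq\tfrac12h_n^{1/4}(u_n(x)-u_n(y))>0.\]
If $m_n(z)\geq h_n^{-1/2}$, this gives $u_n(x)-u_n(y)\leq Ch_n^{1/4}$. Otherwise $z$ is within graph distance $2h_n^{1/4}$ of a hub $y'$ with $|y-y'|\leq Ch_n$. Then $T_n(y,z)=o(1)$, and $u_n(x)<u_n(z)\leq u_n(y)+o(1)$ by \eqref{eq:lip}. This proves the claim, and it follows that
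\begin{equation}\label{eq:equi}
|u_n(x)-u_n(y)|\leq S_nT_\kappa(x,y)+o(1)\quad\text{for all }x,y\in X_n.
\end{equation}

3. In case (ii), Step 1 gives $\Lambda_nS_n\to S:=\max_{\ell\neq\ell'}|g(\ell)-g(\ell')|/(\zeta(\ell)+\zeta(\ell'))$. By \eqref{eq:equi}, every subsequence has a further subsequence converging uniformly on $X_n$ to a constant $t$. Applying \eqref{eq:lip} to a label and a hub yields $|t-g(\ell)|\leq S\zeta(\ell)$ for all $\ell$. Considering the pair that attains $S$ shows that \eqref{eq:const} is always at least $S$, with equality for at most one $t$. This proves (ii).

4. In case (i), \eqref{eq:equi} and the Arzel\`a--Ascoli argument show that every subsequence has a further subsequence converging uniformly on $X_n$ to a Lipschitz function $u$ on $\T^d$. By \eqref{eq:lip} and Step 1, $|u(\ell)-g(\ell)|\leq C\lambda(\ell)$. We may thus extend $u$ affinely along the stems so that $u(\hat\ell)=g(\ell)$. Let $T$ be the distance on the torus with stems. By a result of Champion and De Pascale \cite{CDP}, stated in \cite[Lemma 1.6]{PSSW}, $u$ is absolutely minimal provided that $\pm u-\beta T(z,\cdot)$ attains its maximum over $\overline W$ on $\partial W$ whenever $\beta\geq0$, $W$ is open and contains no tip, and $z\notin W$.

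Suppose this fails, say for $v=u-\beta T(z,\cdot)$. Then the set $F$ of maximizers is a compact subset of $W$. Let $x\in F$ lie on a stem of positive length, possibly at its base. Moving from $x$ towards the tip, we reach $\partial W$ no later than we reach $z$. Along the way $v$ is affine, and so it is strictly decreasing. This is impossible if $x$ is interior to the stem, because $v$ is then affine on both sides of $x$. Hence $F\subset\T^d$.

If $z$ is interior to a stem, replace it by the tip of that stem. This changes $v$ only by a constant near $\T^d$. Now $v$ is affine on every stem. So if $v^*$ is its value on $F$, we have $v(\hat\ell)<v^*$ for all $\ell\in F\cap\O$. Choose a set $V$, open in $\T^d$, with $F\subset V\subset\overline V\subset W$ and $\overline V\cap\O\subset F$. For some $\delta>0$ we have $v\leq v^*-2\delta$ on the boundary of $V$ in $\T^d$ and at the tips $\hat\ell$ with $\ell\in\overline V$.

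Let $z_n=\ell$ if $z=\hat\ell$ for some $\ell$, and otherwise let $z_n$ be a hub within $h_n$ of $z$. Put $A=X_n\cap V$ and $v_n=u_n-\beta T_n(z_n,\cdot)$, and note that $z_n\notin A$ for large $n$. By \eqref{eq:conv} and Step 1,
\[v_n\leq v+o(1)\text{ on }X_n,\qquad v_n(\ell)\leq v(\hat\ell)+o(1)\text{ for }\ell\in\O,\qquad v_n\geq v-o(1)\text{ on }H_n.\]
For large $n$, the set $\partial A$ consists of labels in $\overline V$ and of unlabeled vertices within $C_0h_n$ of the boundary of $V$. Thus $v_n\leq v^*-\delta$ on $\partial A$, whereas $v_n\geq v^*-o(1)$ at a hub within $h_n$ of $F$. This contradicts \eqref{eq:cone}. Therefore $u=u_{\kappa,\lambda}$, and the whole sequence converges.
\end{proof}

\section{Consistency for graph distances}
\label{sec:cons}

We now establish \eqref{eq:conv} for random marks. To cover Theorem \ref{thm:Kgraph}, we allow the bandwidth to vary in space. Fix a continuous function $b:\T^d\to[1,\infty)$ and numbers $e_n\to0$ in $[0,\frac12]$. Set $C_0=\|\Phi\|_\infty+3\max b$ and
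\[\sigma_n^\pm(x,y)=\left(\Phi\left(\frac{|x-y|}{h_n\max\{b(x),b(y)\}}\right)\pm e_n\right)_+\one_{|x-y|\leq C_0h_n}.\]
Both kernels satisfy \eqref{eq:kernel}. The next definition lists what we need from a density estimator.

\begin{definition}\label{def:type}
Let $\Xi_n$ be random finite subsets of $\T^d$ with marks in $(0,\infty]$, and let $M_n(B)$ be the least mark in $B$, with $M_n(B)=\infty$ if $B$ contains no point. Given a positive continuous function $s$ and $\gamma\in(0,\infty]$, we say that $\Xi_n$ has \emph{type} $(s,\gamma)$ if the following hold.
\begin{enumerate}
\item[(A1)] For some $r_n=o(h_n)$, the restrictions of the marked set $\Xi_n$ to any family of sets at mutual distances greater than $2r_n$ are independent.
\item[(A2)] For every cube $Q\subset\R^d$, every $z_n\to z$ and every $t>0$, with $t\neq1$ if $\gamma=\infty$,
\[\P\big(M_n(z_n+h_nQ)>ts(z)\big)\to\exp(-|Q|t^\gamma).\]
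\item[(A3)] For every cube $Q$ and every $p$ there is $C$ such that $\P(M_n(z+h_nQ)>t)\leq Ct^{-p}$ for all $n$, all $z$, and $1\leq t\leq n$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:dist}
Let $\Xi_n^-$ and $\Xi_n^+$, with marks $m_n^-$ and $m_n^+$, both have type $(s,\gamma)$. Suppose that w.h.p.
\begin{equation}\label{eq:sandwich}
\begin{gathered}
\Xi_n^-\subset X_n\subset\Xi_n^+,\qquad\sigma_n^-\leq\sigma_n\leq\sigma_n^+,\qquad m_n\leq m_n^-\text{ on }\Xi_n^-,\\
m_n\geq m_n^+\text{ at all points of $X_n$ farther than $h_n$ from }\O.
\end{gathered}
\end{equation}
Then \eqref{eq:conv} holds w.h.p., with errors tending to zero in probability, for
\begin{equation}\label{eq:kappa}
\kappa=\mu\,s^2\,b^{-1-2d/\gamma}.
\end{equation}
Here $\mu\in(0,\infty)$ depends only on $d$, $\gamma$ and $\Phi$.
\end{theorem}

The proof has three parts. We study a limiting percolation model in Lemma \ref{lem:shape}, transfer the result to balls of radius $O(h_n)$ in Lemma \ref{lem:local}, and then join these balls together. We use two standard tools. The first is that if $Z_1,\dots,Z_J$ split into a bounded number of families, each consisting of independent variables, then
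\begin{equation}\label{eq:MZ}
\Big\|\sum_j(Z_j-\E Z_j)\Big\|_{L^p}\leq C_p\sqrt J\max_j\|Z_j\|_{L^p}\qquad(p\geq2),
\end{equation}
by the Marcinkiewicz--Zygmund inequality. The second is a path counting argument. Let $0<\delta<\frac14$ and $R\geq C_0/\delta$. Fix a maximal $\delta R$-separated set of \emph{sites} in $\R^d$ or in a flat torus. A \emph{chain} is a sequence $z_0,\dots,z_J$ of distinct sites with $|z_{j+1}-z_j|\leq(1+2\delta)R$.

\begin{lemma}\label{lem:chain}
{\rm(a)} For every path from $x$ to $y$ with steps of size at most $C_0$, there are a chain with $|x-z_0|\leq\delta R$ and $|y-z_J|\leq R$, and nonoverlapping subpaths $P_0,\dots,P_{J-1}$, such that $P_j\subset B(z_j,2R)$ and the ends of $P_j$ are at least $(1-\delta)R$ apart.

{\rm(b)} There is $\eta=\eta(d,\delta)>0$ with the following property. Suppose each site is bad with probability at most $\eta$, and sites at mutual distances at least $8R$ are independent. Then for given $z_0$ and $J\geq1$, the probability that some chain $z_0,\dots,z_J$ has more than $\delta J$ bad sites is at most $2^{-J}$.
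\end{lemma}
\begin{proof}
(a) Choose $z_0$ within $\delta R$ of $x$. Given $z_j$, consider the last vertex of the path within $\delta R$ of $z_j$. Stop if the rest of the path stays within $R$ of $z_j$. Otherwise let $P_j$ run from this vertex to the first later vertex farther than $R$ from $z_j$, and choose $z_{j+1}$ within $\delta R$ of the latter. The path never returns to within $\delta R$ of $z_j$, so the sites are distinct.

(b) A ball of radius $8R$ contains at most $\Delta=(C/\delta)^d$ sites. There are at most $\Delta^J$ chains and $2^{J+1}$ subsets of each. Among more than $\delta J$ sites we can find at least $\delta J/\Delta$ independent ones. So the probability is at most $(4\Delta\eta^{\delta/\Delta})^J$.
\end{proof}

A \emph{configuration} is a marked subset of $\R^d$ together with a kernel $\sigma$, and its edges have length $m(x)m(y)/\sigma(x,y)$. We call it $(R,\delta,\kappa_0)$-\emph{good} if
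\begin{enumerate}
\item[(G1)] every path in $\overline B(0,3R)$ with ends $x,y$ has length at least $\kappa_0|x-y|-\delta R$, and
\item[(G2)] any two points $x,y\in\overline B(0,R)$ with marks at most $R^{1/4}$ are joined by a path in the open ball $B(0,3R)$ of length at most $\kappa_0|x-y|+\delta R$.
\end{enumerate}
For $\gamma<\infty$, let $\Pi$ be the Poisson process of marked points $(x,m)\in\R^d\times(0,\infty)$ with intensity $\gamma m^{\gamma-1}dx\,dm$. For $\gamma=\infty$, let $\Pi=\R^d\times\{1\}$. For $z\in\T^d$, let $\Pi_z$ be the configuration obtained by multiplying the marks of $\Pi$ by $s(z)$ and using the kernel $\Phi(|x-y|/b(z))$.

\begin{lemma}\label{lem:shape}
There is $\mu=\mu(d,\gamma,\Phi)\in(0,\infty)$ such that, for $\kappa$ as in \eqref{eq:kappa} and every $\delta>0$, the probability that $\Pi_z$ is $(R,\delta,\kappa(z))$-good tends to one as $R\to\infty$, uniformly in $z$.
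\end{lemma}
\begin{proof}
Dividing positions by $b(z)$ and marks by $s(z)b(z)^{-d/\gamma}$ turns $\Pi_z$ into a copy of $\Pi$ with kernel $\Phi(|x-y|)$. This accounts for \eqref{eq:kappa}. Both factors are bounded above and below, so it suffices to treat $s=b=1$, provided we allow marks up to $R^{1/3}$ in (G2).

If $\gamma=\infty$, let $t_0$ maximize $t\Phi(t)$ and put $\mu=1/(t_0\Phi(t_0))$. Every edge $xy$ has length at least $\mu|x-y|$, which gives (G1). For (G2), take a straight path with steps of size $t_0$, followed by at most two steps of size at most one.

Let $\gamma<\infty$. Denote by $y(x)$ the point with the least mark in $B(x,\frac13)$, and by $M(x)$ its mark, which has finite moments of all orders. Let $\tau(x,x')$ be the infimum of the lengths of paths from $y(x)$ to $y(x')$. This satisfies the triangle inequality, and
\begin{equation}\label{eq:step}
\tau(x,x')\leq M(x)M(x')\quad\text{if }|x-x'|\leq\tfrac13.
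\end{equation}
The process $\Pi$ is isotropic, and mixing under translations. Kingman's subadditive ergodic theorem therefore gives a constant $\mu\in[0,\infty)$ such that $\tau(Rx,Rx')/R\to\mu|x-x'|$ in probability for all fixed $x,x'$.

To see that $\mu>0$, apply Lemma \ref{lem:chain} with parameters $\frac15$ and $R_0=5C_0$. Call a site bad if there is a mark below $m_0$ within distance $2R_0$ of it. For small $m_0$, part (b) applies. Each subpath $P_j$ at a site that is not bad has length at least $m_0^2/\|\Phi\|_\infty$. So $\tau(0,x)\geq c|x|$ with probability tending to one as $|x|\to\infty$.

Next, sum \eqref{eq:step} along segments and apply \eqref{eq:MZ} with large $p$. A union bound over pairs in a $\frac13$-net shows that, with probability tending to one,
\[M(x)\leq R^{1/8}\quad\text{and}\quad\tau(x,x')\leq C|x-x'|+CR^{3/4}\quad\text{for all }x,x'\in B(0,5R).\]
Combining this with the convergence at finitely many pairs, we obtain
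\begin{equation}\label{eq:shape}
\sup_{x,x'\in B(0,5R)}\big|\tau(x,x')-\mu|x-x'|\big|=o(R)\quad\text{in probability}.
\end{equation}
Moreover, any point $x\in B(0,5R)$ with mark $O(\sqrt R)$ is within graph distance $O(R^{5/8})$ of $y(x)$.

We now prove (G1), in the larger ball $B(0,4R)$. We may assume the path has at least three edges and length at most $8\mu R$. Then every edge has an end with mark at most $C\sqrt R$. After removing at most one edge from each end of the path, both ends have such marks, and \eqref{eq:shape} gives the bound. For (G2), \eqref{eq:shape} provides a path of length at most $\mu|x-y|+o(R)\leq2\mu R+o(R)$. If it left $B(0,3R)$, the bound just proved, applied to its initial and final portions, would make its length at least $4\mu R-o(R)$. This is impossible since $\mu>0$.
\end{proof}

By $\Xi_n$ \emph{seen from} $z$ we mean the configuration obtained near $z$ by the change of variables $x\mapsto(x-z)/h_n$, keeping the marks and the values of the kernel.

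\begin{lemma}\label{lem:local}
Let $\Xi_n$ have type $(s,\gamma)$, with marks $m$, and equip it with either of the kernels $\sigma_n^\pm$.

{\rm(a)} Let $\delta,\eta>0$ and let $R$ be sufficiently large. Then for all large $n$ and all $z$, the configuration $\Xi_n$ seen from $z$ is $(R,\delta,\kappa(z))$-good with probability at least $1-\eta$.

{\rm(b)} For each $z$, with $E$ a standard exponential variable,
\[\min_{y\in\Xi_n}\frac{m(y)}{\sigma_n^\pm(z,y)}\longrightarrow\frac{s(z)\,b(z)^{-d/\gamma}E^{1/\gamma}}{\|\Phi(|\cdot|)\|_{L^\gamma(\R^d)}}\quad\text{in law}.\]
\end{lemma}
\begin{proof}
Let $z_n\to z$, and view $\Xi_n$ from $z_n$. The kernels converge locally uniformly to that of $\Pi_z$. By (A2), the least mark in any cube converges in law to the least mark of $\Pi_z$ in that cube. For finitely many disjoint cubes the convergence is joint. Indeed, slightly smaller cubes are independent by (A1), and by (A2) shrinking a cube changes the event that its least mark exceeds a given level only with small probability. By Skorokhod's theorem we may therefore assume that, almost surely, the least marks converge in all half-open dyadic cubes. Since the points of $\Pi_z$ with marks below any level form a locally finite set when $\gamma<\infty$, and all marks are equal when $\gamma=\infty$, we deduce the following.
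\begin{enumerate}
\item[(1)] On a bounded set, the marks of $\Xi_n$ are bounded below by a positive number for large $n$.
\item[(2)] Every marked point of $\Pi_z$ is a limit of marked points of $\Xi_n$.
\item[(3)] If marked points of $\Xi_n$ converge along a subsequence to $(x,m)$ with $m<\infty$, then $(x,m')\in\Pi_z$ for some $m'\leq m$.
\end{enumerate}
These facts imply that the minimum in (b) converges to $Y=\inf_{(x,m)\in\Pi_z}m/\Phi(|x|/b(z))$. For $\gamma=\infty$ this is $s(z)/\|\Phi\|_\infty$. For $\gamma<\infty$ we have $\P(Y>t)=\exp\big(-(t/s(z))^\gamma b(z)^d\int\Phi(|x|)^\gamma dx\big)$. This proves (b).

For (a), take $R$ so large that $5\sqrt R\leq\delta R/2$ and that each $\Pi_z$ is $(R,\delta/2,\kappa(z))$-good with probability at least $1-\eta/2$. By compactness of $\T^d$ and Fatou's lemma, it suffices to show that on this event $\Xi_n$ is $(R,\delta,\kappa(z_n))$-good for all large $n$.

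Suppose (G1) fails along a subsequence. The offending paths have bounded length, so by (1) they have boundedly many edges and bounded marks. A further subsequence converges. By (3) we obtain a path in $\Pi_z$ that violates (G1) with $\delta/2$, which is a contradiction.

Suppose (G2) fails along a subsequence, for pairs $x_n,y_n$. By (3) we may assume that their positions converge to points $x,y$ of $\Pi_z$ with marks at most $R^{1/4}$. Approximate by (2) the path from $x$ to $y$ that (G2) provides in $\Pi_z$. Join its ends to $x_n$ and $y_n$ by two edges, each of length at most $2\sqrt R+o(1)$. For large $n$ the resulting path satisfies (G2), which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
We dilate the torus by $1/h_n$, keeping the notation $\kappa$ and $T_\kappa$ for the values at the corresponding points of $\T^d$. Note that $T_n$ is $h_n$ times the distance for the edge lengths $m_n(x)m_n(y)/\sigma_n(x,y)$. Fix a small $\delta>0$, then a small $\eta>0$, and then a large $R\geq C_0/\delta$. We call $z$ good for $\Xi_n^\pm$ if this set, seen from $z$ with the kernel $\sigma_n^\pm$, is $(R,\delta,\kappa(z))$-good. The constants $C$ below do not depend on $\delta,\eta,R$.

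1. We first prove the lower bound. Call a site bad if it is not good for $\Xi_n^+$. There are $O(h_n^{-d})$ sites. By (A1) and Lemmas \ref{lem:chain}(b) and \ref{lem:local}(a), w.h.p.~every chain with $J\geq h_n^{-1/2}$ has at most $\delta J$ bad sites. The number of sites within $3R$ of $\O$ is bounded as $n\to\infty$, so at most $2\delta J$ sites of such a chain are bad or this close to $\O$.

Apply Lemma \ref{lem:chain}(a) to a shortest path in $\X_n$ from $x$ to $y$. By uniform continuity of $\kappa$,
\begin{equation}\label{eq:poly}
T_\kappa(x,y)\leq(1+2\delta+o(1))Rh_n\sum_{j<J}\kappa(z_j)+CRh_n.
\end{equation}
If $J<h_n^{-1/2}$, the right side is $o(1)$. Otherwise, \eqref{eq:sandwich} and (G1) show that all but $2\delta J$ of the subpaths $P_j$ contribute at least $((1-\delta)\kappa(z_j)-\delta)Rh_n$ to $T_n(x,y)$. As $\kappa$ is bounded above and below, \eqref{eq:poly} gives $T_n(x,y)\geq T_\kappa(x,y)-C\delta-o(1)$.

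2. Let $y(z)$ be a point of $\Xi_n^-$ with the least mark in $B(z,\frac13)$, and let $M(z)$ be the minimum of that mark and $n$, with $M(z)=n$ if the ball is empty. By (A3), the moments of $M(z)$ are bounded uniformly in $n$ and $z$. Also by (A3), and a union bound over $O(h_n^{-d})$ small cubes, w.h.p.~$M(z)\leq h_n^{-1/4}<n$ for all $z$. On this event and \eqref{eq:sandwich}, each $y(z)$ is a hub. This gives the first assertion in \eqref{eq:conv}.

3. It remains to prove the upper bound. Fix a $\frac13$-net with $O(h_n^{-d})$ points. Every hub is within $T_n$-distance $2h_n^{1/2}$ of $y(x)$, where $x$ is a nearest net point. So it suffices to bound $T_n(y(x),y(x'))$ for net points $x,x'$.

Choose points $x=z_0,\dots,z_J=x'$ on a $T_\kappa$-geodesic, spaced by Euclidean arclength $R/2$ except for a possibly shorter last step. Then $J\leq C/(Rh_n)$. Suppose $z_j$ is good for $\Xi_n^-$ and $M(z_j),M(z_{j+1})\leq R^{1/4}$. Then (G2) joins $y(z_j)$ to $y(z_{j+1})$ at cost at most $\kappa(z_j)R/2+C\delta R$, and we put $Z_j=0$. In all other cases we subdivide the segment from $z_j$ to $z_{j+1}$ into $O(R)$ steps of size at most $\frac13$ and follow the points $y(\cdot)$. This costs at most $Z_j:=2\sum M(z')M(z'')$, where the sum is over the steps $z'z''$.

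We have $\|Z_j\|_{L^p}\leq C_pR$. By Cauchy--Schwarz, Lemma \ref{lem:local}(a) and (A3),
\[\E Z_j\leq CR\,(\eta+R^{-1})^{1/2}\leq\delta R.\]
Since the geodesic is minimizing, $|z_i-z_j|\geq cR(|i-j|-1)$. So (A1) allows us to apply \eqref{eq:MZ}, which shows that $h_n\sum_jZ_j\leq C\delta$ except with probability $O(h_n^{p/2})$. Take $p>4d$ and sum over pairs of net points. We conclude that w.h.p., for all such pairs,
\[T_n(y(x),y(x'))\leq\tfrac12Rh_n\sum_{j<J}\kappa(z_j)+C\delta\leq T_\kappa(x,x')+C\delta+o(1).\]
Since $\delta$ was arbitrary, the theorem follows.
\end{proof}

\section{Proof of main results}
\label{sec:proof}

We extend $X_n$ to an infinite \emph{i.i.d.}~sequence. Let $\Xi_n^\pm$ consist of its first $P_n^\pm$ terms, where $P_n^\pm$ is Poisson with mean $n\pm n^{2/3}$ and independent of the sequence. These are Poisson processes with intensity $(1+o(1))n\rho$, and $\Xi_n^-\subset X_n\subset\Xi_n^+$ w.h.p.

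We make two preliminary observations. First, if the hypotheses of Proposition \ref{prop:det} hold in probability, then so does its conclusion, since we may pass to subsequences along which they hold almost surely. Second, suppose that
\begin{equation}\label{eq:unif}
\max_{\X_n}|m_n-s|\to0\quad\text{in probability}
\end{equation}
for a positive continuous $s$. Give $\Xi_n^\pm$ the deterministic marks $(1\mp e_n)s$, with $e_n\to0$ slowly. These sets have type $(s,\infty)$ by \eqref{eq:h}, and their marks satisfy \eqref{eq:sandwich}.

\begin{proof}[Proof of Theorem \ref{thm:deg}]
Here $b=1$. Write $\nu_n=n\eps_n^d$. For $\theta<\infty$ take $m_n=d_n^{-\alpha}$. For $\theta=\infty$ take
\begin{equation}\label{eq:jn}
m_n=\left(\frac{\nu_nd_n}{j_n\|\Phi\|_\infty}\right)^{-\alpha},\quad\text{where }j_n=\frac{\log N_n}{\log(\nu_n^{-1}\log N_n)}.
\end{equation}
By passing to subsequences we may assume that $\nu_n/\log n\to\infty$ or that $\nu_n=O(\log n)$. In the first case $\theta=0$, and Bernstein's inequality with a union bound gives \eqref{eq:unif} with $s=f_0^{-\alpha}$. In the second case $\eps_n=o(h_n)$. We then define $m_n^\pm$ by the same formulas as $m_n$, with the sum in \eqref{eq:deg} taken over $\Xi_n^\pm$. Adding points increases degrees, so \eqref{eq:sandwich} holds. Both sets have type $(f_\theta^{-\alpha},\infty)$ by Lemma \ref{lem:deg}. In either case Theorem \ref{thm:dist} gives \eqref{eq:conv} with $\kappa=\mu f_\theta^{-2\alpha}$.

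For large $n$ no two labels are adjacent, and so
\begin{equation}\label{eq:Y}
\lambda_n(\ell)=h_nm_n(\ell)Y_n(\ell),\quad\text{where }Y_n(\ell)=\min_{y\in X_n}\frac{m_n(y)}{\sigma_n(\ell,y)}.
\end{equation}
Let $Y_n^\pm(\ell)$ be the corresponding minimum for $\Xi_n^\pm$, $m_n^\pm$ and $\sigma_n^\pm$. Then $Y_n\leq Y_n^-$ w.h.p., so $Y_n$ is tight by Lemma \ref{lem:local}(b). We also have $m_n(\ell)\leq C(\log n)^\alpha$ w.h.p., since $d_n(\ell)\to f_0(\ell)$ in probability. Hence $\lambda_n\to0$ in probability, and $u_n$ converges to $u_{\kappa,0}$ by Proposition \ref{prop:det}.

Finally, for any positive $\kappa\in C^2(\T^d)$, the function $u_{\kappa,0}$ is the unique viscosity solution of
\begin{equation}\label{eq:aronsson}
\Delta_\infty u-\nabla\log\kappa\cdot\nabla u=0\ \text{ in }\T^d\setminus\O,\qquad u=g\ \text{ on }\O.
\end{equation}
This standard fact also follows from what we have just shown. Take $\rho$ proportional to $1/\kappa$, $\alpha=\frac12$, a smooth $\Phi$, and $\eps_n=h_n=n^{-1/(3d)}$. Then $nh_n^{3d/2}$ and $nh_n^{d+2}$ grow faster than $\log n$, so the main theorem of \cite{Calder} says that $u_n$ converges to the unique viscosity solution of \eqref{eq:aronsson}. The two limits must agree.
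\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sub}, \ref{thm:super} and \ref{thm:Kgraph}]
1. Let $\omega$ be the volume of the unit ball. If $\log n\ll K_n\ll n$, Chernoff's bound and a union bound give
\begin{equation}\label{eq:knnunif}
\max_{x\in\X_n}\left|\frac{n\omega\rho(x)D_{n,K_n}(x)^d}{K_n}-1\right|\to0\quad\text{in probability}.
\end{equation}
Hence the kernel of Theorem \ref{thm:Kgraph} lies between $\sigma_n^-$ and $\sigma_n^+$ w.h.p., with $b$ proportional to $\rho^{-1/d}$ and $e_n\to0$ slowly. We multiply $h_n$ by a constant to arrange $b\geq1$, which affects only the value of $A_0$. In Theorems \ref{thm:sub} and \ref{thm:super} we take $b=1$.

Let $I(t)=t-1-\log t$, and define $q_n\in(0,1)$ by $k_nI(q_n)=\log N_n$. We take
\begin{equation}\label{eq:knnmarks}
m_n(x)=\left(\frac{n\omega D_{n,k_n}(x)^d}{k_nq_n}\right)^a,\quad\text{and note that}\quad q_n=e^{q_n-1}N_n^{-1/k_n}.
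\end{equation}
By passing to subsequences we may assume that $k_n/\log n\to\infty$ or that $k_n=O(\log n)$. In the first case $q_n\to1$, and \eqref{eq:knnunif} gives \eqref{eq:unif} with $s=\rho^{-a}$.

In the second case, choose $r_n=o(h_n)$ with $nr_n^d/\log n\to\infty$. Define $m_n^\pm$ by \eqref{eq:knnmarks}, using nearest neighbor distances within $\Xi_n^\pm$, but set $m_n^\pm=\infty$ when this distance exceeds $r_n$. W.h.p.~every ball of radius $r_n$ contains more than $k_n$ points of $\Xi_n^-$, so that no such distance exceeds $r_n$. Adding points decreases nearest neighbor distances, so \eqref{eq:sandwich} holds. Lemma \ref{lem:knn} gives the type of $\Xi_n^\pm$.

In both cases Theorem \ref{thm:dist} applies with $s=c\rho^{-a(1+1/k)}$ and $\gamma=k/a$. Thus \eqref{eq:conv} holds with $\kappa$ equal to a constant multiple of
\[\rho^{-2a(1+1/k)}\,b^{-1-2\alpha/k}.\]
For $b=1$ this is the function in \eqref{eq:kz}. For $b$ proportional to $\rho^{-1/d}$ it is proportional to $\rho^{(1-2\alpha)/d}$.

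2. Define $Y_n$ and $Y_n^\pm$ as in \eqref{eq:Y}; again $Y_n$ is tight. Put $G_n(\ell)=n\omega\rho(\ell)D_{n,k_n}(\ell)^d$. The number of samples in a ball is binomial, so $G_n(\ell)$ converges in law to Gamma$(k,1)$ if $k<\infty$, and $G_n(\ell)/k_n\to1$ in probability if $k=\infty$. By \eqref{eq:knnmarks},
\begin{equation}\label{eq:stem}
\lambda_n(\ell)=\Lambda_n\,e^{a(1-q_n)}\left(\frac{G_n(\ell)}{k_n\rho(\ell)}\right)^aY_n(\ell).
\end{equation}
If $\Lambda_n\to0$, then $\lambda_n\to0$ in probability. Proposition \ref{prop:det} and \eqref{eq:aronsson} now give Theorem \ref{thm:sub} and the first part of Theorem \ref{thm:Kgraph}.

3. Suppose that $\liminf\Lambda_n>0$. Then $N_n^{1/k_n}\to\infty$, so $k_n=o(\log n)$, $q_n\to0$, and $m_n(\ell)\to\infty$ in probability. We need the joint limit law of $G_n$ and $Y_n$, and we first check that a label cannot create small marks near itself.

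Let $y\in X_n$ be adjacent to $\ell$. If $|y-\ell|>D_{n,k_n}(y)$, then $m_n(y)\geq m_n^+(y)$ on the event of Step 1. Otherwise $D_{n,k_n}(\ell)\leq2D_{n,k_n}(y)$, so $m_n(y)\geq2^{-\alpha}m_n(\ell)$. Since $Y_n$ is tight, w.h.p.~no vertex of the second kind attains the minimum in \eqref{eq:Y}. Thus $Y_n^+\leq Y_n\leq Y_n^-$ w.h.p. The outer terms have the same limit law by Lemma \ref{lem:local}(b), so $Y_n-Y_n^+\to0$ in probability.

If $k=\infty$, all the limits are deterministic. If $k<\infty$, then by exchangeability the $k$ points of $\Xi_n^+$ nearest to $\ell$ belong to $X_n$ w.h.p. So $G_n(\ell)$ agrees w.h.p.~with a function of the positions of the points of $\Xi_n^+$ in $B(\ell,r_n)$. By (A2) for small cubes, the least mark in $B(\ell,3r_n)$ tends to infinity in probability. So $Y_n^+(\ell)$ agrees w.h.p.~with a function of the positions of the points in $B(\ell,2C_0h_n)\setminus B(\ell,2r_n)$. These regions are disjoint for all $\ell\in\O$, and hence the variables $G_n(\ell)$ and $Y_n(\ell)$, $\ell\in\O$, are asymptotically independent. By \eqref{eq:stem} and Lemma \ref{lem:local}(b), the vector $\lambda_n/\Lambda_n$ converges in law to a constant multiple of
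\[\ell\mapsto\rho(\ell)^{-a(2+1/k)}\,b(\ell)^{-\alpha/k}\,\xi_\ell.\]
For both choices of $b$, this is a constant multiple of the stated $\zeta$. By Skorokhod's theorem we can couple the samples so that the convergence is almost sure. The remaining assertions follow from Proposition \ref{prop:det}, since multiplying $\kappa$ and $\lambda$ by the same constant does not change $u_{\kappa,\lambda}$ on $\T^d$, and multiplying $\zeta$ by a constant does not change the minimizer of \eqref{eq:const}.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have shown that Lipschitz learning with self-tuning weights responds to the largest values of the density estimator at the scale of the graph bandwidth. With $k$-nearest neighbor weights and fixed $k$, this multiplies the drift on a random geometric graph by $(k+1)/k$. It also places a sharp upper limit on the bandwidth, beyond which the learned function is asymptotically constant. With an undersmoothed kernel estimator it weakens or removes the drift. For polynomially small bandwidths, the expected limit is recovered as soon as $k_n\to\infty$ in the first case, and as soon as $n\eps_n^d\gg\log(nh_n^d)$ in the second. Our results give no rates of convergence. They also do not cover $\alpha<0$, or graphs of bounded degree such as the one in the MNIST experiments of \cite{Calder}.

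\appendix

\section{Extreme values of density estimators}
\label{app}

Here $\Xi_n$ is either of the Poisson processes $\Xi_n^\pm$. We write $N=N_n$ and $Q_n=z_n+h_nQ$, where $z_n\to z$ in proofs of (A2), while $z_n$ is arbitrary in proofs of (A3). We denote a Poisson variable of mean $t$ by $\Po(t)$. We use three standard facts. Expected numbers of points with a given property are computed by the Mecke formula. The probability that none of several independent trials succeeds is at most $e^{-S}$, where $S$ is the expected number of successes. Finally,
\begin{equation}\label{eq:full}
\P(Q_n\text{ contains fewer than }cN\text{ points})\leq e^{-cN}\leq C_pn^{-p}\quad\text{for every }p.
\end{equation}
Property (A1) is immediate for both estimators.

\subsection{Nearest neighbor distances}

\begin{lemma}\label{lem:knn}
Let $k_n=O(\log n)$, and give $\Xi_n$ the marks \eqref{eq:knnmarks}, truncated as in Section \ref{sec:proof}. Then $\Xi_n$ has type $(c\rho^{-a(1+1/k)},k/a)$, where $c>0$ depends only on $d,k,\alpha$, and $c=1$ if $k=\infty$.
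\end{lemma}
\begin{proof}
All radii below are $O((k_n/n)^{1/d})=o(r_n)$, so the truncation plays no role. For $0<t\leq1$, Chernoff's bound and Stirling's formula give
\begin{equation}\label{eq:poisson}
\P(\Po(tk_n)\geq k_n)\leq e^{-k_nI(t)},\qquad\P(\Po(tk_n)>k_n)\geq c\,t\,k_n^{-1/2}e^{-k_nI(t)}.
\end{equation}
For $v>1$ with $vq_n$ bounded, place in $Q_n$ at least $cN/(vk_nq_n)$ disjoint balls, each with expected number of points $vk_nq_n$. This is possible since $k_n=o(N)$. Call a ball \emph{crowded} if it contains more than $k_n$ points. If $vq_n\leq1$, then $I(q_n)-I(vq_n)=\log v-(v-1)q_n\geq I(1/v)$. Since $N=e^{k_nI(q_n)}$, the expected number of crowded balls is then at least
\begin{equation}\label{eq:crowded}
c\,k_n^{-3/2}e^{k_nI(1/v)}.
\end{equation}

1. We prove (A3). For $2e\leq v\leq1/q_n$, the quantity \eqref{eq:crowded} is at least $ck_n^{-3/2}(v/e)^{k_n}\geq cv$. The points of a crowded ball have marks at most $(Cv)^a$, so $\P(M_n(Q_n)>(Cv)^a)\leq e^{-cv}$. Outside the event in \eqref{eq:full}, the pigeonhole principle gives a subcube of volume at most $Ck_n/n$ with more than $k_n$ points, and then $M_n(Q_n)\leq(C/q_n)^a$. Therefore
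\[\P\big(M_n(Q_n)>(Cv)^a\big)\leq e^{-cv}+e^{-cN}\quad\text{for all }v\geq2e,\]
which implies (A3).

2. We prove (A2) for $k=\infty$. Let $0<v'<v<1$. We have $I(vq_n)-I(q_n)\geq I(v)$. So by \eqref{eq:poisson}, for large $n$ the expected number of points in $Q_n$ with mark at most $(v'/\rho(z))^a$ is at most
\[CNe^{-k_nI(vq_n)}\leq Ce^{-k_nI(v)}\to0.\]
Now fix $v>1$. The expected number of crowded balls tends to infinity. This follows from \eqref{eq:crowded} when $vq_n\leq1$, and from $\P(\Po(k_n)>k_n)\geq c$ and $N/k_n\to\infty$ otherwise. So w.h.p.~there is a crowded ball. Condition on the numbers of points in the balls, and take the first crowded one. Its points are independent and asymptotically uniform, and their number tends to infinity. Hence for any $\delta>0$, w.h.p.~one of them lies in the concentric ball of $\delta$ times the radius. Its mark is at most $((1+\delta)^dv/\rho(z))^a+o(1)$. We conclude that $M_n(Q_n)\to\rho(z)^{-a}$ in probability.

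3. We prove (A2) for fixed $k$. Fix $t>0$ and define $r$ by $n\omega r^d=kq_nt^{1/a}$. A point has mark at most $t$ exactly when at least $k$ other points lie within distance $r$. Put $\pi_n=nr^d$. By \eqref{eq:knnmarks}, we have $\pi_n\to0$ and $N\pi_n^k\to(k/(e\omega))^kt^{k/a}$.

Divide $Q_n$ into $|Q|N/(A^d\pi_n)$ cubes of side $Ar$, where $A=A_n\to\infty$ so slowly that $A^{d(k+1)}\pi_n\to0$. The expected number of cubes with at least $k+2$ points is $O(A^{d(k+1)}\pi_n)$. The expected number of points with mark at most $t$ that lie within $r$ of a face of some cube is $O(1/A)$. So up to an event of vanishing probability, $M_n(Q_n)\leq t$ if and only if some cube contains exactly $k+1$ points, one of which is within $r$ of all the others. These events are independent for different cubes. Uniformly over the cubes, each has probability
\[(1+o(1))\,c_{d,k}\,\rho(z)^{k+1}A^d\pi_n^{k+1}.\]
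Here $(k+1)!\,c_{d,k}\in(0,\infty)$ is the volume of the set of $(x_1,\dots,x_k)\in\R^{dk}$ for which one of $0,x_1,\dots,x_k$ is within distance one of all the others. It follows that
\[\P(M_n(Q_n)>t)\to\exp\big(-c_{d,k}\,(k/(e\omega))^k\,|Q|\,\rho(z)^{k+1}\,t^{k/a}\big),\]
which is (A2) for the stated type.
\end{proof}

\subsection{Kernel density estimators}

\begin{lemma}\label{lem:deg}
In the setting of Theorem \ref{thm:deg}, suppose that $\nu_n=O(\log n)$, and give $\Xi_n$ the marks defined in the proof of that theorem. Then $\Xi_n$ has type $(f_\theta^{-\alpha},\infty)$.
\end{lemma}
\begin{proof}
Write $\nu=\nu_n$, and let $d_n$ denote the degree within $\Xi_n$. To produce points of large degree, place in $Q_n$ at least $cN/\nu$ disjoint balls $B(x_i,3\eps_n)$. For small $\delta>0$, let $\Phi_\delta(x)=\one_{|x|>\delta}\min_{|x'|\leq\delta}\Phi(|x-x'|)$ and
\[Z_i=\sum_{x\in\Xi_n}\Phi_\delta\left(\frac{x-x_i}{\eps_n}\right).\]
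With probability tending to one, and independently of $Z_i$, the ball $B(x_i,\delta\eps_n)$ contains a point of $\Xi_n$. Any such point has $\nu d_n\geq Z_i$. Different $i$ give independent trials.

1. Let $\theta<\infty$, so that $N=e^{(\theta+o(1))\nu}$. For fixed $t>0$, the exponential Chebyshev inequality bounds the expected number of points in $Q_n$ with $d_n\geq v$ by
\[C\exp\big(\nu(\theta+\rho(z)\Psi(t)-tv+o(1))\big).\]
If $v>f_\theta(z)$, this tends to zero for a suitable $t$.

Now let $0<v<f_\theta(z)$. If $\theta=0$ and $\delta$ is small, then $Z_1\geq\nu v$ w.h.p.~by the law of large numbers. If $\theta>0$, then $\max_{t\geq0}(tv-\rho(z)\Psi(t))<\theta$. Define $\Psi_\delta$ from $\Phi_\delta$ as in \eqref{eq:ftheta}. These functions are superlinear and increase to $\Psi$ as $\delta\downarrow0$, so for small $\delta$
\[\theta':=\max_{t\geq0}\big(tv-(\rho(z)-\delta)\Psi_\delta(t)\big)<\theta.\]
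For large $n$, $Z_i$ dominates a compound Poisson variable with logarithmic moment generating function $\nu(\rho(z)-\delta)\Psi_\delta$. By Cram\'er's theorem, $\P(Z_i\geq\nu v)\geq e^{-(\theta'+o(1))\nu}$. There are at least $e^{(\theta+o(1))\nu}$ trials, so w.h.p.~one of them succeeds. Thus the largest degree in $Q_n$ tends to $f_\theta(z)$ in probability, which is (A2).

Outside the event in \eqref{eq:full}, some subcube of $Q_n$ of diameter at most $\eps_n$ contains at least $c\nu$ points, and these have $d_n\geq c$. This gives (A3).

2. Let $\theta=\infty$, and let $j_n$ be as in \eqref{eq:jn}. Then $j_n/\nu\to\infty$ and $j_n\log(j_n/\nu)\sim\log N$. By Stirling's formula and Chernoff's bound, for fixed $c_1,v>0$,
\[\P(\Po(c_1\nu)\geq vj_n)=N^{-v+o(1)}.\]
The quantity $\nu d_n(x)$ is at most $\|\Phi\|_\infty$ times the number of points in $B(x,2\eps_n)$. So for $v>1$, the expected number of points in $Q_n$ with $\nu d_n\geq vj_n\|\Phi\|_\infty$ is at most $N^{1-v+o(1)}\to0$.

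For $v<1$ and small $\delta$, we have $\Phi_\delta\geq v\|\Phi\|_\infty$ on a set of positive measure. Hence $\P(Z_i\geq v^2j_n\|\Phi\|_\infty)\geq N^{-v+o(1)}$. Since $\nu=o(\log N)$, there are $N^{1-o(1)}$ trials, and so uniformly in $z_n$
\[\P\big(M_n(Q_n)>v^{-2\alpha}\big)\leq\exp\big(-N^{1-v+o(1)}\big).\]
This proves (A2) with $s=1$. All marks are at most $(C\log N)^\alpha$, because $\nu d_n\geq\Phi(0)\geq1$. For $t$ up to this value, (A3) follows from the last display with $v=\frac12$. For larger $t$ it follows from \eqref{eq:full}.
\end{proof}

\end{document}
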